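\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ga}{\gamma}
\newcommand{\om}{\omega}
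\newcommand{\ep}{\varepsilon}
\newcommand{\es}{\emptyset}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Hodge allocation on infinite graphs]
{Hodge theoretic reward allocation on infinite graphs: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
T.~Lim showed that on a finite weighted graph, the expected integral of a player's contribution along the canonical Markov chain, stopped at a target state, solves Poisson's equation as a function of the target. We find the exact range of validity of this theorem on countable connected graphs with finite total weight at each vertex. On a transient graph the chain is reflected off infinity, and the integral is defined by approximation with finite subgraphs.

No growth condition is imposed on the contribution $f$. We attach to it a deterministic capacity $\ka_f(\theta)$ and prove that the path integrals to all targets exist if and only if $\ka_f(\theta)\to0$ as $\theta\to0$. They exist and are integrable if and only if $\int_0^1\ka_f(\theta)\theta^{-2}d\theta<\infty$, and then their means always solve Poisson's equation. They exist and are square integrable if and only if the associated least squares problem has a finite value. We also determine their laws and variances, and give a bounded two-player game on $\Z^2$ for which integrability fails.
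\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\Xi$ be a countable set of cooperation states with at least two elements, one of which is the null state $\es$. A \emph{cooperative game} is an element of
\[
\cG(\Xi):=\{v:\Xi\to\R \mid v(\es)=0\}.
\]
The possible changes of state are the edges of a connected graph $G=(\Xi,E)$ without loops. Each edge is listed in $E$ with one orientation and has a weight $\la(x,y)=\la(y,x)>0$. Writing $x\sim y$ for adjacency, we assume throughout that
\begin{equation}\label{standing}
\La_x:=\sum_{y\sim x}\la(x,y)<\infty\quad\text{for all }x\in\Xi .
\end{equation}
A state may have infinitely many neighbors.

A player's \emph{contribution measure} is any real function $f$ on pairs of adjacent states with $f(y,x)=-f(x,y)$. We put $\langle f,f'\rangle:=\sum_{e\in E}\la(e)f(e)f'(e)$, and $\ell^2_\la(E)$ is the space of those $f$ with $\|f\|^2:=\langle f,f\rangle<\infty$. The gradient and the divergence are
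\[
\dd u(x,y):=u(y)-u(x),\qquad \dd^*f(x):=\sum_{y\sim x}\la(x,y)f(y,x),
\]
the latter being defined when the series converges absolutely. The \emph{canonical Markov chain} $(X_k)$ has transition probabilities $p_{x,y}:=\la(x,y)/\La_x$ for $y\sim x$, and $p_{x,y}:=0$ otherwise. If it starts at $S$ and first visits $T$ at time $\tau_T$, the player's total and expected contributions are
\begin{equation}\label{naive}
\cI^S_f(T):=\sum_{k=1}^{\tau_T}f(X_{k-1},X_k),\qquad V^S_f(T):=\E[\cI^S_f(T)].
\end{equation}

The classical case is the hypercube $\Xi=2^{[N]}$ with unit weights. There player $j$ contributes $\dd_jv$, which equals $\dd v$ on the edges where $j$ joins or leaves and vanishes on the others. Shapley \cite{Sh} pays $j$ the average integral of $\dd_jv$ over the $N!$ increasing paths from $\es$ to $[N]$. Stern and Tettenhorst \cite{ST} found that this payment is $v_j([N])$, where the \emph{component game} $v_j\in\cG(\Xi)$ solves $\dd^*\dd v_j=\dd^*\dd_jv$. Lim represented every value of the component game by \eqref{naive}, first on the hypercube \cite{L1} and then on all finite graphs.

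\begin{theorem}[Lim {\cite[Theorem 2.4]{L2}}]\label{lim}
If $\Xi$ is finite, then $\dd^*\dd V^S_f=\dd^*f$ for every $f$ and every $S\in\Xi$.
\end{theorem}

The sequel \cite{L3} treats multigraphs and reduces the average to finitely many paths. To our knowledge the theory has remained confined to finite state spaces. This excludes unbounded effort levels and infinitely many players.

Three difficulties appear when $\Xi$ is infinite. The chain may never reach $T$. If it does reach $T$, the sum in \eqref{naive} may have no expectation, even for a bounded game (Example \ref{threshold}). Finally, Poisson's equation may have many solutions in $\cG(\Xi)$, so it no longer defines the component game.

Our goal is to resolve these difficulties for every graph satisfying \eqref{standing} and every $f$. If the chain is recurrent, we keep \eqref{naive} as it stands. If it is transient, we reflect it off infinity and define $\cI_f^S(T)$ as a limit in probability of the path integrals on finite subgraphs. The answer involves two deterministic quantities, the \emph{twisted capacity} and the \emph{least squares residual}:
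\begin{align*}
\ka_f(\theta)&:=\inf_{u:\Xi\to\C,\ u(\es)=1}\ \sum_{(x,y)\in E}\la(x,y)\big|u(x)-e^{\ii\theta f(x,y)}u(y)\big|^2,\\
\rho(f)&:=\inf_{v\in\cG(\Xi)}\|f-\dd v\|^2\in[0,\infty].
\end{align*}
Fix $S$ and $0<s<2$. Theorem \ref{main} states that the integrals $\cI^S_f(T)$, $T\in\Xi$,
\begin{align*}
\text{all exist}&\iff \ka_f(\theta)\to0\text{ as }\theta\to0,\\
\text{all exist and lie in }L^s&\iff \textstyle\int_0^1\ka_f(\theta)\,\theta^{-1-s}d\theta<\infty,\\
\text{all exist and lie in }L^2&\iff \rho(f)<\infty .
\end{align*}
The case $s=1$ says exactly when the function $V^S_f$ is defined. We prove that whenever it is defined, it solves Poisson's equation in the form $\dd^*(\dd V_f^S-f)=0$. Up to a constant, it is the limit of the component games of finite subgraphs. The theorem also gives the law and the variance of the integrals. All three conditions hold automatically on a finite graph, so Theorem \ref{lim} is a special case.

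Several ingredients come from earlier work. Expected net edge crossings form an electrical current \cite[Proposition 2.2]{LP}. This fact gives another proof of Theorem \ref{lim}, and on a recurrent graph it computes the mean if the sum of $|f|$ along the path is integrable. The walk reflected off infinity is due to Gwynne and Sung \cite{GS}, and has antecedents in the theory of reflected Dirichlet forms. Line integrals of square integrable forms along symmetric Markov processes go back to Nakao \cite{Na}; see Hinz \cite{Hi} for jump processes. The sum defining $\ka_f$ is the usual magnetic energy. Its link with Fourier transforms of line integrals is the Feynman--Kac--It\^o principle, developed on graphs by G\"uneysu, Keller and Schmidt \cite{GKS}; see also Le Jan \cite{LJ}. On a finite graph, our round trip variance formula combines a standard martingale decomposition with the commute cost identity of Chandra et al.\ \cite{CRRST}. We have not found in the literature the three criteria above, the integration of arbitrary $f$ with $\ka_f(\theta)\to0$ along the reflected walk, or Poisson's equation under integrability alone.

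Section \ref{sec2} constructs the component game and the path integral and proves the main theorem. Section \ref{sec3} shows that, among Markov continuations of the chain, efficiency on $\ell^2_\la(E)$ forces the reflection, and it draws two further consequences. Section \ref{sec4} contains examples.

\section{Component games, path integrals, and their coincidence on countable graphs}\label{sec2}

Fix an \emph{exhaustion}, that is, finite sets $\Xi_1\subseteq\Xi_2\subseteq\cdots$ which contain the state $\es$, have union $\Xi$, and induce connected subgraphs $G_n$. Objects attached to $G_n$ carry an index $n$. We always take $n$ so large that $G_n$ contains the finitely many states and paths under discussion.

For a finite path $\ga=(x_0,\dots,x_k)$ let
\[
f(\ga):=\sum_{j=1}^kf(x_{j-1},x_j),\qquad r(\ga):=\sum_{j=1}^k\frac1{\la(x_{j-1},x_j)},
\]
and let $p(\ga)>0$ be the probability that the chain on $G$, started at $x_0$, begins by following $\ga$. For the chain on $G_n$ this probability is at least $p(\ga)$, because $\La^n_x\le\La_x$. A \emph{route} is a finite path without repeated states.

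\subsection{Twisted capacity and component games}
For $\theta\in\R$ and $u:\Xi\to\C$ set
\[
\cE_\theta(u):=\sum_{(x,y)\in E}\la(x,y)\big|u(x)-e^{\ii\theta f(x,y)}u(y)\big|^2 .
\]
The summands do not depend on the orientation of the edges. The triangle inequality gives
\begin{equation}\label{dia}
\big\|\dd|u|\big\|^2\le\cE_\theta(u).
\end{equation}
If $\ga$ runs from $x$ to $y$ and repeats no edge, telescoping and the Cauchy--Schwarz inequality give
\begin{equation}\label{path}
\big|u(x)-e^{\ii\theta f(\ga)}u(y)\big|^2\le r(\ga)\,\cE_\theta(u),
\end{equation}
and only the edges of $\ga$ are needed on the right.

\begin{lemma}\label{minimizer}
Prescribe the values of $u$ on a finite nonempty set $A$. Then $\cE_\theta$ has a unique minimizer on $G$, and likewise on each $G_n$. The minimizers on $G_n$ converge pointwise to the one on $G$, and their energies increase to its energy, which is finite.
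\end{lemma}

\begin{proof}
Extending the data by zero shows, by \eqref{standing}, that the infimum $m$ on $G$ is finite. By \eqref{path}, functions with the given data and bounded energy are bounded at each state. Hence minimizers $u_n$ on $G_n$ exist. By restriction, their energies $m_n$ are nondecreasing and at most $m$. So every subsequence of $(u_n)$ has a pointwise convergent subsequence, and by Fatou's lemma the limit has energy at most $\lim m_n\le m$. It is therefore a minimizer, and $\lim m_n=m$. By the parallelogram law, the difference of two minimizers has zero energy. It vanishes on $A$, hence everywhere by \eqref{path}.
\end{proof}

Let $u^T_\theta$ be the minimizer subject to $u(T)=1$, and put $\ka^T(\theta):=\cE_\theta(u_\theta^T)$. Thus $\ka_f=\ka^\es$, $\ka^T_n\uparrow\ka^T$, and $\ka^T\le\cE_\theta(\one_T)=\La_T$.

For $S\ne T$ let $k_{S,T}$ minimize $\cE_0(k)=\|\dd k\|^2$ subject to $k(S)=1$ and $k(T)=0$. The \emph{free effective resistance} and the corresponding voltage are
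\[
R(S,T):=\|\dd k_{S,T}\|^{-2},\qquad g_{S,T}:=R(S,T)\,k_{S,T}.
\]
By Lemma \ref{minimizer} they are the limits of $R_n(S,T)$ and $g^n_{S,T}$. We have $0\le k_{S,T}\le1$ by truncation and $k_{T,S}=1-k_{S,T}$ by uniqueness, so
\begin{equation}\label{gsum}
0\le g_{S,T}\le R(S,T),\qquad g_{S,T}+g_{T,S}\equiv R(S,T).
\end{equation}
Moreover $R(S,T)$ is the best constant in
\begin{equation}\label{res}
(u(T)-u(S))^2\le R(S,T)\|\dd u\|^2\qquad(u:\Xi\to\R).
\end{equation}
In particular $R(S,T)\le R_n(S,T)\le r(\ga)$ for every route $\ga$ from $S$ to $T$ in $G_n$.

Now let $v_n$ be the component game of $f$ on $G_n$. It is the solution of $\dd^*\dd v_n=\dd^*f$ on that graph with $v_n(\es)=0$, or equivalently the least squares solution of $\dd v=f$ there. If $v_n$ converges pointwise for every exhaustion, always to the same limit, we call the limit the \emph{component game} $v_f$ of $f$ on $G$. Let $h_n:=f-\dd v_n$ on the edges of $G_n$, and $h_n:=0$ on the other edges.

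\begin{proposition}\label{ls}
We have $\|h_n\|^2\uparrow\rho(f)$. If $\rho(f)<\infty$, then $v_f$ exists and is the unique minimizer of $\|f-\dd v\|$ in $\cG(\Xi)$, and $h_n\to h:=f-\dd v_f$ in $\ell^2_\la(E)$.
\end{proposition}

\begin{proof}
Restriction gives $\|h_n\|^2\le\rho(f)$. The finitely supported function $h_n$ is orthogonal to every gradient. For $m\ge n$ we get $\langle h_m,h_n\rangle=\langle f,h_n\rangle=\|h_n\|^2$, and so $\|h_m-h_n\|^2=\|h_m\|^2-\|h_n\|^2$. Thus the norms increase. If they are unbounded, then $\rho(f)=\infty$. If they are bounded, $h_n$ converges in norm to some $h$. Then $v_n$ converges pointwise to a game $v$ with $f-\dd v=h$, and $\rho(f)\le\|h\|^2=\lim\|h_n\|^2\le\rho(f)$. The minimizer is unique by the parallelogram law, so it does not depend on the exhaustion.
\end{proof}

\subsection{The value allocation operator}
We describe a path that may pass through infinity by what it does on finite sets. Fix $S\ne T$. For a finite set $A\supseteq\{S,T\}$, let $W_A$ be the set of finite words in the alphabet $A\cup\{*\}$ which begin with $S$, end at their first $T$, and have no two consecutive stars. Let $w$ be a word in $W_B$ with $B\supseteq A$, or a finite path from $S$ ending at its first visit to $T$. We obtain $w|_A\in W_A$ by replacing each maximal block of letters outside $A$ with one star.

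A \emph{generalized path} is a family $\om=(\om|_A)_A$ that is consistent under these maps. The generalized paths form a Polish space $\Omega$, closed in the product of the discrete spaces $W_A$, and the finite paths embed in it. For $e=(x,y)\in E$, the net crossing number $N_e(\om)$ is the number of occurrences of $xy$ minus that of $yx$ in $\om|_A$, for any $A$ containing $x$ and $y$.

A \emph{Markov continuation} of the canonical chain is a family $(\cQ^{S,T})_{S\neq T}$ of laws of generalized paths with the following property. For each finite $A$ there are numbers $q_A(x,y)\ge0$ such that, for all distinct $S,T\in A$, the word $\om|_A$ grows from $S$ by this rule: if the last letter is $x\ne T$, then for $y\in A$,
\begin{equation}\label{rule}
\text{append $y$ with probability $p_{x,y}$, and $*y$ with probability $q_A(x,y)$.}
\end{equation}
Let $\cP_n^{S,T}$ be the law of the chain on $G_n$, started at $S$ and stopped at $T$.

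\begin{lemma}\label{limitlaw}
There is a Markov continuation $(\cP^{S,T})$, independent of the exhaustion, such that the law of each word $\om|_A$ under $\cP^{S,T}_n$ converges in total variation to its law under $\cP^{S,T}$. Under $\cP_n^{S,T}$, the length of $\om|_A$ has exponential tails uniformly in $n$.
\end{lemma}

\begin{proof}
Under $\cP^{S,T}_n$ the word follows \eqref{rule} with $p^n$ and
\[
q^n_A(x,y)=\sum_{z\in\Xi_n\setminus A}p^n_{x,z}H^n_A(z,y),
\]
where $H_A^n(z,y)$ is the probability that the chain on $G_n$ started at $z$ enters $A$ at $y$. The function $H^n_A(\cdot,y)$ minimizes $\cE_0$ on $G_n$ with data $\one_y$ on $A$. It therefore converges to the corresponding minimizer $H_A(\cdot,y)$ on $G$. By \eqref{standing} and dominated convergence, $p^n\to p$ and $q_A^n(x,y)\to q_A(x,y):=\sum_{z\notin A}p_{x,z}H_A(z,y)$. So the probability of each word converges.

From each $x\in A\setminus\{T\}$, the chain follows a fixed route to $T$ with probability bounded below uniformly in $n$. This gives the exponential tails, and hence convergence in total variation. The limit laws are consistent, and Kolmogorov's extension theorem yields $\cP^{S,T}$.
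\end{proof}

Entering finite sets according to $H_A$ is the defining rule of the walk reflected off infinity \cite[Theorem 1.6]{GS}. Thus $\cP^{S,T}$ describes that walk with its clock forgotten. We included the construction because we need the approximation by $G_n$.

An \emph{approximating sequence} consists of $\om$ with law $\cP^{S,T}$ and finite paths $\om_n$ with laws $\cP_n^{S,T}$, on one probability space, such that $\PP(\om_n|_A\ne\om|_A)\to0$ for every $A$. Such sequences exist by Lemma \ref{limitlaw} and Skorokhod's representation theorem.

\begin{definition}\label{def}
The \emph{path integral} $\cI^S_f(T)$ \emph{exists} if there is a Borel function $\cI^S_f(T):\Omega\to\R$ such that $f(\om_n)\to\cI_f^S(T)(\om)$ in probability for every approximating sequence. If it is $\cP^{S,T}$-integrable, its mean is denoted by $V^S_f(T)$. We set $\cI^S_f(S):=0$.
\end{definition}

\begin{proposition}\label{facts}
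Path integrals have the following properties.

\noindent{\rm(i)} \emph{Consistency:} if the chain is recurrent, then $\cP^{S,T}$ is the law of the stopped chain, and for every $f$ the integral exists and equals the sum in \eqref{naive}.

\noindent{\rm(ii)} \emph{Linearity:} the $f$ for which $\cI_f^S(T)$ exists form a vector space, on which the integral is linear. For finitely supported $f$ it equals $\sum_ef(e)N_e$.

\noindent{\rm(iii)} \emph{Efficiency:} $\cI^S_{\dd v}(T)=v(T)-v(S)$ almost surely, for every game $v$.
\end{proposition}

\begin{proof}
In the recurrent case the stopped chain is a finite path, and $\cP_n^{S,T}(\ga)\to p(\ga)$ for each such path $\ga$. By Scheff\'e's lemma, $\cP^{S,T}$ is its law. For large $A$ the word $\om|_A$ has no star with probability close to one, and on that event $\om_n|_A=\om|_A$ implies $\om_n=\om$. This proves (i). Parts (ii) and (iii) hold for each $\om_n$ and pass to the limit.
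\end{proof}

\subsection{The coincidence theorem}
We start with two lemmas on finite graphs. Their constants do not involve the number of states. The first is a standard martingale computation, and it contains Theorem \ref{lim}.

\begin{lemma}\label{finitevar}
Let $G$ be finite, $S\ne T$ and $h=f-\dd v_f$. Then $V_f^S(T)=v_f(T)-v_f(S)$ and
\begin{align}
\Var\cI^S_f(T)&=\sum_{(x,y)\in E}\la(x,y)h(x,y)^2\big(g_{S,T}(x)+g_{S,T}(y)\big),\label{var}\\
\E[\cI^S_f(T)^2]&\le2R(S,T)\|f\|^2.\label{L2}
\end{align}
\end{lemma}

\begin{proof}
Since $\dd^*h=0$, the sums $M_k=\sum_{j\le k}h(X_{j-1},X_j)$ form a martingale with bounded increments. Also $\cI^S_f(T)=v_f(T)-v_f(S)+M_{\tau_T}$ and $\E\tau_T<\infty$. The expected number of visits to $x$ before time $\tau_T$ is $\La_xg_{S,T}(x)$ \cite[Proposition 2.1]{LP}. Optional stopping gives $\E M_{\tau_T}=0$ and
\[
\E M_{\tau_T}^2=\sum_x\La_xg_{S,T}(x)\sum_{y\sim x}p_{x,y}h(x,y)^2,
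\]
which is \eqref{var}. By \eqref{res} and \eqref{gsum}, the second moment is at most $R(S,T)(\|\dd v_f\|^2+2\|h\|^2)$. Since $\|f\|^2=\|\dd v_f\|^2+\|h\|^2$, this gives \eqref{L2}.
\end{proof}

\begin{lemma}\label{finitechar}
Let $G$ be finite and let $\ga$ be a route from $S$ to $T\ne S$. Then
\begin{gather}
\E\, e^{\ii\theta\cI^S_f(T)}=u^T_\theta(S),\label{char}\\
\ka^T(\theta)=\sum_{y\sim T}\la(T,y)\big(1-e^{\ii\theta f(T,y)}u^T_\theta(y)\big).\label{exc}
\end{gather}
The characteristic function $\psi(\theta):=u^T_\theta(S)u^S_\theta(T)$ of the integral over the round trip $S\to T\to S$ is real, and
\begin{gather}
\ka^T(\theta)/\La_T\le1-\psi(\theta)\le R(S,T)\,\ka^T(\theta),\label{round}\\
\E\big[1-\cos\theta\big(\cI^S_f(T)-f(\ga)\big)\big]\le\tfrac32\,r(\ga)\,\ka^T(\theta).\label{oneway}
\end{gather}
\end{lemma}

\begin{proof}
Let $Lu(x):=\sum_{y\sim x}\la(x,y)(u(x)-e^{\ii\theta f(x,y)}u(y))$. This operator is Hermitian and $\cE_\theta(u)=\sum_xLu(x)\overline{u(x)}$. So the minimizer with given data on $A$ is the only function with these data and $Lu=0$ off $A$. Conditioning on the first step shows that $x\mapsto\E e^{\ii\theta\cI^x_f(T)}$ has this property for $A=\{T\}$. This proves \eqref{char}. Then $\ka^T(\theta)=Lu^T_\theta(T)$, which is \eqref{exc}.

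Let $w$ be the minimizer with $w(T)=1$ and $w(S)=0$, and put $c:=\cE_\theta(w)=Lw(T)$. Comparison with $\one_T$ gives $c\le\La_T$, while \eqref{dia} and \eqref{res} give $c\ge1/R(S,T)$. We have
\[
u^T_\theta-u_\theta^T(S)\,u^S_\theta=(1-\psi(\theta))\,w,
\]
because the two sides agree at $S$ and $T$ and are annihilated by $L$ elsewhere. Applying $L$ at $T$ yields $\ka^T(\theta)=c\,(1-\psi(\theta))$. Hence $\psi$ is real and \eqref{round} holds.

Finally let $z:=e^{-\ii\theta f(\ga)}u^T_\theta(S)$. By \eqref{path}, $|1-z|^2\le r(\ga)\ka^T(\theta)$. By \eqref{char}, $\psi(\theta)\le|z|\le1$, so \eqref{round} gives $1-|z|^2\le2(1-\psi(\theta))\le2r(\ga)\ka^T(\theta)$. Now \eqref{oneway} follows from $2(1-\operatorname{Re}z)=|1-z|^2+1-|z|^2$.
\end{proof}

We return to a countable graph. By \eqref{char} and \eqref{exc} each $\ka_n^T$ is continuous, so $\ka^T$ is measurable. The function $\psi_n$ is symmetric in $S$ and $T$. Using \eqref{round} twice on $G_n$ and letting $n\to\infty$, we obtain
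\begin{equation}\label{root}
\ka^S(\theta)\le\La_S\,R(S,T)\,\ka^T(\theta)\qquad(S\ne T).
\end{equation}
Thus every $\ka^T$ lies between two constant multiples of $\ka_f$.

The next lemma constructs the integral. The idea is that the phase of $u^T_\theta$ turns $\theta f$ into an element of $\ell_\la^2(E)$, modulo $2\pi$ and away from a set that the path is unlikely to meet.

\begin{lemma}\label{exist}
If $\ka_f(\theta)\to0$ as $\theta\to0$, then all the integrals $\cI^S_f(T)$ exist, and they do not depend on the exhaustion.
\end{lemma}

\begin{proof}
Fix a route $\ga$ from $S$ to $T\neq S$ and put $r:=r(\ga)$. Let $t\in\R$ and $\ep>0$. We first find $F_{t,\ep}:\Omega\to\C$, depending on a single word $\om|_A$ and not on the exhaustion, such that for all large $n$,
\begin{equation}\label{local}
\cP^{S,T}_n\big(|e^{\ii tf(\om)}-F_{t,\ep}(\om)|>\ep\big)\le2\ep .
\end{equation}

By \eqref{root} there is $m\in\N$ such that $\theta:=t/m$ satisfies $4r\ka^T(\theta)\le\ep^2$. Write $u:=u^T_\theta=|u|e^{\ii\phi}$ with $\phi$ real and $\phi(T)=0$. Let $B:=\{|u|<1/2\}$, and let $b_n(x)$ be the probability that the chain on $G_n$ started at $x$ visits $B$ before $T$. The function $b_n$ has the least energy on $G_n$ among functions equal to $0$ at $T$ and to $1$ on $B\cap\Xi_n$. One such function is $\min\{1,2(1-|u|)\}$, whose energy is at most $4\ka^T(\theta)$ by \eqref{dia}. So \eqref{res} on $G_n$ gives
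\begin{equation}\label{avoid}
b_n(S)\le\big(4r\ka^T(\theta)\big)^{1/2}\le\ep .
\end{equation}

For $e\in E$ with no endpoint in $B$, choose $\alpha(e)\in[-\pi,\pi]$ congruent to $\theta f(e)+\dd\phi(e)$ modulo $2\pi$. Put $\alpha(e):=0$ on the other edges, and extend $\alpha$ antisymmetrically. On an edge $e=(x,y)$ of the first kind,
\begin{equation}\label{phase}
\big|u(x)-e^{\ii\theta f(e)}u(y)\big|^2\ge4|u(x)||u(y)|\sin^2\frac{\alpha(e)}2\ge\sin^2\frac{\alpha(e)}2 .
\end{equation}
The right side is at least $\alpha(e)^2/\pi^2$, so $\|\alpha\|^2\le\pi^2\ka^T(\theta)<\infty$. Choose a finite $K\subseteq E$ such that $\alpha':=\alpha\one_{E\setminus K}$ satisfies $2rm^2\|\alpha'\|^2\le\ep^3$, and define
\[
F_{t,\ep}:=\exp\Big(\ii m\Big(\phi(S)+\sum_{e\in K}\alpha(e)N_e\Big)\Big).
\]
If a finite path $\om$ from $S$ to $T$ avoids $B$, then $\theta f(\om)\equiv\phi(S)+\alpha(\om)$ modulo $2\pi$. Since $m$ is an integer, it follows that $|e^{\ii tf(\om)}-F_{t,\ep}(\om)|\le m|\alpha'(\om)|$. By \eqref{L2} on $G_n$ and Chebyshev's inequality, $\cP_n^{S,T}(m|\alpha'(\om)|>\ep)\le\ep$. Together with \eqref{avoid}, this proves \eqref{local}.

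Now take an approximating sequence and put $Z_n:=f(\om_n)$. With probability tending to one, $F_{t,\ep}(\om_n)=F_{t,\ep}(\om)$. So \eqref{local} shows that $e^{\ii t(Z_n-Z_{n'})}\to1$ in probability as $n,n'\to\infty$, for every $t$. By L\'evy's continuity theorem $Z_n-Z_{n'}\to0$ in probability. Hence $Z_n$ converges in probability to some $Z$.

Passing to the limit in \eqref{local} gives $\PP(|e^{\ii tZ}-F_{t,\ep}(\om)|>\ep)\le2\ep$. By the Borel--Cantelli lemma, almost surely
\[
Z=\lim_{k\to\infty}k\operatorname{Im}\Big(\lim_{l\to\infty}F_{1/k,\,2^{-l}}(\om)\Big).
\]
The right side is a Borel function of $\om$ that depends neither on the approximating sequence nor on the exhaustion.
\end{proof}

In the other direction, two targets suffice to control the capacity.

\begin{lemma}\label{converse}
Fix $S$ and suppose that $\cI^S_f(T)$ exists for every $T$. Then there are states $T,T'$ and a constant $C$ such that for all $\theta$,
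\[
\ka_f(\theta)\le C\Big(\theta^2+\E\big[1-\cos\theta\cI^S_f(T)\big]+\E\big[1-\cos\theta\cI^S_f(T')\big]\Big).
\]
\end{lemma}

\begin{proof}
If no two states have the same graph distance from $S$, then $G$ is a finite or infinite path. In that case $f=\dd v$ for a game $v$, and the test function $e^{-\ii\theta v}$ gives $\ka_f\equiv0$.

Otherwise take $T\ne T'$ at the same distance from $S$, with shortest routes $\ga$ and $\ga'$ from $S$ to $T$ and $T'$. Then $\ga$ avoids $T'$ and $\ga'$ avoids $T$. Let $q:=\min\{p(\ga),p(\ga')\}$. On $G_n$, let $Y$ and $Y'$ be independent path integrals from $T$ to $T'$ and from $T'$ to $T$. Let $D_n$ and $D'_n$ be the two expectations in the statement, computed on $G_n$. Restricting to paths that begin with $\ga'$, respectively $\ga$, the Markov property gives
\[
q\,\E[1-\cos\theta(f(\ga')+Y')]\le D_n,\qquad q\,\E[1-\cos\theta(f(\ga)+Y)]\le D_n'.
\]
Since $1-\cos a=\frac12|1-e^{\ii a}|^2$, we have $1-\cos(a_1+a_2+a_3)\le3\sum_j(1-\cos a_j)$. So \eqref{round} for the pair $T,T'$ yields
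\[
\frac{\ka^T_n(\theta)}{\La_T}\le\E[1-\cos\theta(Y+Y')]\le\frac3q(D_n+D'_n)+\frac32\theta^2\big(f(\ga)+f(\ga')\big)^2 .
\]
Let $n\to\infty$ and apply \eqref{root}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $(G,\la)$ be a countable connected graph satisfying \eqref{standing}, let $f$ be any contribution measure, and fix $S\in\Xi$. Path integrals are understood as in Definition \ref{def}.

\smallskip
\noindent{\rm(i)} The integral $\cI^S_f(T)$ exists for every $T$ if and only if $\ka_f(\theta)\to0$ as $\theta\to0$. Its law is then given by $\E e^{\ii\theta\cI^S_f(T)}=u_\theta^T(S)$.

\smallskip
\noindent{\rm(ii)} Let $0<s<2$. The integral $\cI^S_f(T)$ exists and lies in $L^s$ for every $T$ if and only if
\begin{equation}\label{crit}
\int_0^1\ka_f(\theta)\,\theta^{-1-s}\,d\theta<\infty .
\end{equation}
The convergence in Definition \ref{def} then holds in $L^s$.

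\smallskip
\noindent{\rm(iii)} Suppose that $V^S_f(T)$ is defined for every $T$, that is, \eqref{crit} holds with $s=1$. Then the component game $v_f$ exists, $V^S_f=v_f-v_f(S)$, and
\begin{equation}\label{poisson}
\dd^*\big(\dd V^S_f-f\big)=0\quad\text{on }\Xi,
\end{equation}
with absolute convergence at each state. Hence $\dd^*\dd V^S_f=\dd^*f$ wherever $\dd^*f$ is defined.

\smallskip
\noindent{\rm(iv)} The integral $\cI^S_f(T)$ exists and lies in $L^2$ for every $T$ if and only if $\rho(f)<\infty$. Then $v_f$ is the least squares solution of $\dd v=f$. For $T\ne S$, formula \eqref{var} holds with $h=f-\dd v_f$, and
\begin{equation}\label{commute}
\Var\cI^S_f(T)+\Var\cI^T_f(S)=2R(S,T)\,\rho(f).
\end{equation}
If $f\in\ell_\la^2(E)$, then moreover \eqref{L2} holds and $\cI^S_f(T)=\sum_{e\in E}f(e)N_e$, the series converging unconditionally in $L^2$.
\end{theorem}

The conditions do not involve $S$, so each property holds for all initial states once it holds for one. Part (iii) therefore includes the transition formula $V_f^U(T)-V_f^U(S)=V_f^S(T)$ of \cite[Lemma 2.3]{L2}. Part (iv) gives a meaning to both halves of the Hodge decomposition $f=\dd v_f+h$. The gradient determines the player's expected reward, and the residual determines its variance.

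\begin{proof}[Proof of Theorem \ref{main}]
(i) Sufficiency is Lemma \ref{exist}. Necessity follows from Lemma \ref{converse} and the continuity of characteristic functions. The formula for the law follows from \eqref{char} on $G_n$ and Lemma \ref{minimizer}.

\smallskip
(ii) We use the classical identity, obtained by rescaling $\theta$,
\begin{equation}\label{moment}
|a|^s=c_s\int_0^\infty(1-\cos\theta a)\,\theta^{-1-s}d\theta\qquad(a\in\R),
\end{equation}
where $0<c_s<\infty$. Necessity follows by integrating the bound of Lemma \ref{converse} against $\theta^{-1-s}$ over $(0,1)$.

Assume \eqref{crit}. Take any route $\ga$, from $U$ to $T\neq U$ say, and an approximating sequence for this pair. Put $Z_n:=f(\om_n)-f(\ga)$. By \eqref{oneway} and $\ka_n^T\le\ka^T$,
\begin{equation}\label{dom}
\E[1-\cos\theta Z_n]\,\theta^{-1-s}\le\tfrac32r(\ga)\,\ka^T(\theta)\,\theta^{-1-s}.
\end{equation}
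The right side is integrable on $(0,\infty)$, by \eqref{crit}, \eqref{root} and $\ka^T\le\La_T$. So $\sup_n\E|Z_n|^s<\infty$ by \eqref{moment}. The same holds with $U$ and $T$ exchanged, so the round trip integrals $Y_n$ between $U$ and $T$ on $G_n$ are bounded in $L^s$. By \eqref{round} and $1-\cos a\le2|a|^s$,
\[
\ka^T_n(\theta)\le2\La_T|\theta|^s\,\E|Y_n|^s .
\]
Hence $\ka_f(\theta)=O(|\theta|^s)$, and all path integrals exist by Lemma \ref{exist}.

Let $Z:=\cI^U_f(T)-f(\ga)$. Dominated convergence, justified by \eqref{dom}, and \eqref{moment} give $\E|Z_n|^s\to\E|Z|^s<\infty$. Together with convergence in probability, this implies $Z_n\to Z$ in $L^s$.

\smallskip
(iii) By (ii) and Lemma \ref{finitevar}, $V^U_f(T)=\lim_n(v_n(T)-v_n(U))$ for all $U$ and $T$. By Lemma \ref{exist}, the left side does not depend on the exhaustion. Taking $U=\es$ shows that $v_f$ exists, and then $V_f^U(T)=v_f(T)-v_f(U)$ in general.

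Fix $T$ and consider the finite measure on $\R$
\[
\nu:=\sum_{y\sim T}\la(T,y)\,\mathrm{Law}\big(f(T,y)+\cI^y_f(T)\big).
\]
The minimizers on $G_n$ in \eqref{exc} are bounded by $1$. By \eqref{standing} we may therefore let $n\to\infty$ there, and (i) gives
\[
\ka^T(\theta)=\int(1-e^{\ii\theta a})\,\nu(da).
\]
The left side is real, so $\nu$ is symmetric. By \eqref{moment},
\[
\int|a|\,\nu(da)=c_1\int_0^\infty\ka^T(\theta)\,\theta^{-2}d\theta<\infty.
\]
Consequently, with absolute convergence,
\[
0=\int a\,\nu(da)=\sum_{y\sim T}\la(T,y)\big(f(T,y)+v_f(T)-v_f(y)\big).
\]
The last sum is $\dd^*(\dd v_f-f)(T)$, which proves \eqref{poisson}.

\smallskip
(iv) Suppose that the integrals exist and lie in $L^2$, and fix $T\ne S$. By Lemma \ref{converse} and \eqref{root}, $\ka^T(\theta)\le C\theta^2$ for some $C$. So \eqref{round} gives $1-\psi_n(\theta)\le CR_n(S,T)\theta^2$. By Lemma \ref{finitevar} and \eqref{gsum}, the round trip integral on $G_n$ has mean zero and variance $2R_n(S,T)\|h_n\|^2$. Dividing by $\theta^2$ and letting $\theta\to0$, we get $\|h_n\|^2\le C$. Thus $\rho(f)\le C$ by Proposition \ref{ls}.

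Conversely let $\rho(f)<\infty$, and take $v_f$ and $h$ from Proposition \ref{ls}. The test function $e^{-\ii\theta v_f}$ gives $\ka_f(\theta)\le\rho(f)\theta^2$, so the integrals exist. For a finite $K\subseteq E$,
\[
f(\om_n)=v_f(T)-v_f(S)+\sum_{e\in K}h(e)N_e(\om_n)+(h\one_{E\setminus K})(\om_n).
\]
The sum over $K$ is bounded in $L^4$, by the exponential tails in Lemma \ref{limitlaw}. By \eqref{L2}, the last term is small in $L^2$, uniformly in $n$, when $K$ is large. So the variables $f(\om_n)^2$ are uniformly integrable, and $f(\om_n)\to\cI^S_f(T)$ in $L^2$.

We may now pass to the limit in \eqref{var} on $G_n$, since $h_n\to h$ in norm and the $g^n_{S,T}$ are uniformly bounded and converge pointwise. Adding the formulas for $(S,T)$ and $(T,S)$ and using \eqref{gsum} gives \eqref{commute}. For $f\in\ell^2_\la(E)$, the bound \eqref{L2} passes to the limit as well. Applied to $f\one_{E\setminus K}$, it shows that $\sum_{e\in K}f(e)N_e\to\cI^S_f(T)$ in $L^2$ as the finite set $K$ increases to $E$.
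\end{proof}

\section{Efficiency, comparison of weights, and a dichotomy}\label{sec3}

A transient chain can in general be brought back from infinity in many ways. The next result shows that our choice is dictated by the efficiency axiom. The competing continuations need not be reversible.

\begin{theorem}\label{unique}
The family $(\cP^{S,T})$ is the only Markov continuation with the following two properties for all $S\ne T$.

\noindent{\rm(a)} For each $f\in\ell^2_\la(E)$, the expected contribution $\sum_ef(e)\E[N_e]$ converges absolutely.

\noindent{\rm(b)} If $f=\dd v\in\ell^2_\la(E)$, then this sum equals $v(T)-v(S)$.
\end{theorem}

\begin{proof}
The family $(\cP^{S,T})$ has both properties by Theorem \ref{main}(iv) and Proposition \ref{facts}(iii).

Consider any continuation with these properties. For $x\ne T$ let $m_T(S,x)$ be the expected number of occurrences of the letter $x$, and put $m_T(S,T):=0$. Let $A\ni T$ be finite. Words are finite almost surely, so the matrix $(m_T(S,x))_{S,x\in A\setminus\{T\}}$ has finite entries and is the inverse of the restriction of $I-p-q_A$ to $A\setminus\{T\}$. Thus $m_T$ determines $q_A(x,y)$ for $x,y\neq T$. It also determines $q_A(x,T)$, because the probabilities in \eqref{rule} sum to one. So it suffices to show that (a) and (b) determine $m_T$.

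Put $g(x):=m_T(S,x)/\La_x$. By \eqref{rule}, $\E[N_e]=-\la(e)\,\dd g(e)$. By (a) and the uniform boundedness principle, $\dd g\in\ell_\la^2(E)$. By (b), $\langle\dd g,\dd v\rangle=v(S)-v(T)$ whenever $\dd v\in\ell^2_\la(E)$. If $g'$ arises from a second such continuation, then $\dd(g-g')$ is orthogonal to itself. Since $g(T)=g'(T)=0$, we conclude that $g=g'$.
\end{proof}

The criteria in Theorem \ref{main} are variational, which makes them monotone in the weights.

\begin{corollary}\label{compare}
Let $\la'$ be positive weights on a connected spanning subgraph of $G$, with $\la'\le C\la$. If all path integrals of $f$ exist for $\la$, then they all exist for $\la'$. If in addition they all lie in $L^s$ for $\la$, where $0<s\le2$, then they do so for $\la'$.
\end{corollary}

\begin{proof}
The quantities $\ka_f$ and $\rho(f)$ for $\la'$ are at most $C$ times those for $\la$.
\end{proof}

On some graphs the three criteria coincide. The hypotheses below hold for $\Z^d$ with unit weights and $d\ge3$, where the free and wired resistances agree and are bounded; see \cite[Chapters 2 and 9]{LP}.

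\begin{corollary}\label{dichotomy}
Suppose that $\inf_E\la>0$ and $\sup_{S\neq T}R(S,T)<\infty$. If all path integrals of $f$ exist, then $\rho(f)<\infty$, so they all have finite variance.
\end{corollary}

\begin{proof}
By Theorem \ref{main}(i) there is $\theta_0>0$ such that $\ka_f<\inf\la$ and $4\ka_f\sup R\le1$ on $[0,\theta_0]$. On this interval $|u^\es_\theta|\ge1/2$ everywhere, by \eqref{dia} and \eqref{res}. Each function $\theta\mapsto u^\es_\theta(x)$ is a characteristic function. So it has a continuous argument $\phi_\theta(x)$ on $[0,\theta_0]$ with $\phi_0(x)=0$.

Put $\alpha_\theta:=\theta f+\dd\phi_\theta$. The computation \eqref{phase} gives
\[
\sum_{e\in E}\la(e)\sin^2\frac{\alpha_\theta(e)}2\le\ka_f(\theta)<\inf\la .
\]
Hence the continuous function $\theta\mapsto\alpha_\theta(e)$, which starts at $0$, never reaches $\pm\pi$. It follows that $\theta_0^2\rho(f)\le\|\alpha_{\theta_0}\|^2\le\pi^2\ka_f(\theta_0)$.
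\end{proof}

\section{Examples, beyond finite state spaces}\label{sec4}

In the first three examples the weights are $1$ and the null state is the origin. Each player controls one coordinate, and $f=\dd_1v$ is the restriction of $\dd v$ to the edges on which the first coordinate changes.

\begin{example}[Diminishing returns]
Let $G$ be the ladder $\{0,1,2,\dots\}\times\{0,1\}$, which is recurrent. Player 1 chooses an effort level $k$, player 2 is absent or present, and $v(k,j)=jk^\beta$ with $0<\beta\le1$. Then $f$ equals $b_k:=(k+1)^\beta-k^\beta\le1$ on the edge from $(k,1)$ to $(k+1,1)$ and vanishes on the other edges.

For any $u$, the integral of $f-\dd u$ around the $k$th square is $\pm b_k$. Each edge lies in at most two squares, so $\frac18\sum b_k^2\le\rho(f)\le\sum b_k^2$. Thus all variances are finite if and only if $\beta<1/2$.

Let $\beta\ge1/2$, $0<\theta\le1$ and $L:=\lceil\theta^{-1/\beta}\rceil$. The test function $(1-k/L)_+$ gives
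\[
\ka_f(\theta)\le\frac3L+2\theta^2\sum_{k<L}b_k^2 .
\]
This is $O(\theta^{1/\beta})$ for $\beta>1/2$ and $O(\theta^2\log(2/\theta))$ for $\beta=1/2$.

For a lower bound let $u(\es)=1$. If $|u(k,0)|<1/2$ for some $k<L$, then $\cE_\theta(u)\ge1/(4L)$ by \eqref{path}. Otherwise we apply \eqref{path} around each of the first $L$ squares and use $|1-e^{\ii a}|\ge2|a|/\pi$ for $|a|\le\pi$. This gives
\[
8\pi^2\cE_\theta(u)\ge\theta^2\sum_{k<L}b_k^2\ge\theta^2L^{2\beta-1}\ge1/L .
\]
So $\ka_f(\theta)\asymp\theta^{1/\beta}$ for $\beta>1/2$, and then the integrals all lie in $L^s$ exactly when $s<1/\beta$.

Altogether, $V_f^S$ is defined and solves Poisson's equation precisely when $\beta<1$. For $1/2\le\beta<1$ it does so although $\|f-\dd u\|=\infty$ for every $u$. Thus the theorem covers cases in which the least squares problem has no finite solution.
\end{example}

\begin{example}[A bounded game without expected rewards]\label{threshold}
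On $\Z^2$ let $v(x)=1$ if $x_1\ge1$ and $x_2\ge1$, and $v(x)=0$ otherwise. The chain is recurrent, so the path integrals are finite sums. Let $C_k$ be the boundary cycle of the square $[1-k,k]^2$. These cycles are disjoint, $C_k$ has fewer than $8k$ edges, and $f(C_k)=\pm1$.

Let $0<\theta\le1$, $L:=\lceil e^{1/\theta}\rceil$ and $u(\es)=1$. Suppose that each $C_k$ with $k\le L$ contains a state where $|u|\ge1/2$. Applying \eqref{path} around $C_k$ from that state gives $\cE_\theta(u)\ge\sum_{k\le L}\theta^2/(8\pi^2k)\ge\theta/(8\pi^2)$. Otherwise $|u|<1/2$ on some $C_k$ with $k\le L$. The effective resistance between the origin and this cycle is $O(\log L)$, so \eqref{dia} gives $\cE_\theta(u)\ge c\theta$ for an absolute constant $c>0$.

Hence \eqref{crit} fails for $s=1$. From every initial state there is a target for which the contribution of player 1 is not integrable. This is a discrete relative of Spitzer's Cauchy law for planar windings \cite{Sp}.
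\end{example}

\begin{example}[Failure of existence]
On $\Z^3$ let $v(x)=x_1x_2$. The integral of $f$ is $\pm1$ around infinitely many disjoint unit squares, so $\rho(f)=\infty$. By Corollary \ref{dichotomy} and Theorem \ref{main}(i), from every initial state some path integral fails to exist.
\end{example}

\begin{example}[Countably many players]
Let $\Xi$ consist of the finite subsets of $\N$. For $j\notin S$, join $S$ to $S\cup\{j\}$ by an edge of weight $a_j>0$, where $\sum_ja_j<\infty$. Every state has infinitely many neighbors, and \eqref{standing} holds.

Let $v$ be a game with $\|\dd v\|<\infty$. The contributions $\dd_jv$ have disjoint supports and sum to $\dd v$ in $\ell^2_\la(E)$. By Theorem \ref{main}, each player has a value $V_j:=V^\es_{\dd_jv}$, which solves $\dd^*\dd V_j=\dd^*\dd_jv$. By \eqref{L2} and Proposition \ref{facts}, for every finite coalition $T\ne\es$,
\[
\sum_{j\in\N}V_j(T)=v(T),\qquad\sum_{j\in\N}\Var\cI^\es_{\dd_jv}(T)\le2R(\es,T)\|\dd v\|^2 .
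\]
This holds whether the coalition process is recurrent or transient.
\end{example}

\section{Conclusion}

On a countable connected graph satisfying \eqref{standing}, with the chain reflected off infinity when it is transient, the conclusion of Theorem \ref{lim} holds in the form \eqref{poisson} whenever the expected contributions to all targets are defined. The twisted capacity near $\theta=0$ decides when they are defined, and the least squares residual decides when the variances are finite. The examples show that existence, integrability and finite variance are three different conditions in general, although they coincide on $\Z^d$ for $d\ge3$.

\end{document}
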